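\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{textcomp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\trp}{\mathrm{TRP}}
\newcommand{\sat}{\mathrm{SAT}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_3}
\newcommand{\A}{\mathcal{A}}
\newcommand{\STEP}{\mathrm{STEP}}
\newcommand{\SIGN}{\mathrm{SIGN}}
\newcommand{\ODD}{\mathrm{ODD}}
\newcommand{\NAND}{\mathrm{NAND}}

\begin{document}

\title{Satisfiability Parsimoniously Reduces to the
Tantrix\texttrademark\ Rotation Puzzle Problem
for All but 102 Nonempty Tile Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baumeister and Rothe~\cite{BR1,BR2} reduced satisfiability
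parsimoniously to the Tantrix\texttrademark\ rotation puzzle problem,
for the set of all 56 tiles and for the 14 tiles on three colors.  We
ask how many solutions a puzzle can have when its tiles come from a
prescribed set, and which sets admit a parsimonious reduction.  We
answer both questions for every nonempty subset of the 56 tiles.  As
usual, puzzles are finite, may repeat tiles, and may have holes.  The
solution counts of nonempty puzzles always form an arithmetic
progression $\alpha+\gamma\mathbb{N}$, and a formula with $k$
satisfying assignments can be turned in polynomial time into a puzzle
with exactly $\alpha+\gamma k$ solutions.  Five progressions occur,
and $(\alpha,\gamma)=(0,1)$ for all but 102 explicitly listed sets.
Consequently, counting is $\#\mathrm{P}$-complete under Turing
reductions with any one tile, and solvability is $\np$-complete with
any two different tiles.  The unique problem is empty for the 102
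exceptions and is $\DP$-complete under randomized reductions otherwise.
\end{abstract}

\section{Introduction}

A Tantrix\texttrademark\ tile is a hexagon whose sides are joined in
pairs by three lines of different colors.  The lines form one of four
patterns, known as \emph{Rond}, \emph{Brid}, \emph{Chin}, and
\emph{Sint}, and with four colors available there are 56 tiles.  In a
rotation puzzle the positions of the tiles are given, and the player
has to turn them until all touching sides agree in color.

Holzer and Holzer~\cite{HH} showed that deciding solvability is
$\np$-complete.  Baumeister and Rothe~\cite{BR1} introduced the
counting and the unique version of the problem and made the reduction
parsimonious.  In~\cite{BR2} they did the same for the 14 tiles on
three fixed colors, in response to a question of Holzer and Holzer
about reduced tile sets.  (They also treated two-color tiles.  These
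are not among the 56, and we do not consider them.)  For the square
rotation puzzle KPlumber, the effect of the tile set on the decision
problem was studied by Kr\'al' et al.~\cite{KMSTW}; see
also~\cite{MIT}.

The method of~\cite{BR1} removes unwanted solutions by adding or
exchanging tiles, each chosen to suit the ambiguity at hand.  With few
tiles to choose from, this may be impossible in principle.  For
instance, exchanging the two curved colors of a Brid only rotates it,
so the solutions of a puzzle made from copies of one Brid come in
pairs.  This suggests a question that seems not to have been asked:
\emph{Which solution counts does a given tile set allow, and can a
reduction attain all of them?}

Our main result, Theorem~\ref{thm:main}, answers this for each of the
$2^{56}-1$ nonempty tile sets, in the model of~\cite{HH,BR1}, which
permits holes.  The possible counts form an arithmetic progression
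$\alpha+\gamma\mathbb{N}$, given in Table~\ref{tab:main}, and a
polynomial-time reduction turns $k$ satisfying assignments into exactly
$\alpha+\gamma k$ solutions.  In particular, a parsimonious reduction
exists if and only if no nontrivial permutation of the colors fixes
every tile of the set.  The question of Holzer and Holzer is settled
for all these sets as well.  Puzzles made from one Rond, one Brid, or
one Chin are always solvable, and every other set gives an
$\np$-complete problem.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
The set $T$ consists of & Number of sets & $\alpha(T)$ & $\gamma(T)$\\
\hline
one Rond & 8 & 6 & 6\\
one Brid or one Chin & 24 & 6 & 2\\
the two Ronds on the same three colors & 4 & 0 & 3\\
at least two tiles, each a Brid or a Chin, & & & \\
\quad all with the same two curved colors & 66 & 0 & 2\\
anything else (but is not empty) & $2^{56}-103$ & 0 & 1\\
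\hline
\end{tabular}
\caption{The five kinds of tile sets}
\label{tab:main}
\end{table}

The subpuzzles of~\cite{HH,BR1,BR2} mix many tiles, so we need
different ones.  We show that a Rond, a Brid, and a Chin, each on its
own, all simulate the same problem: solving homogeneous linear
equations modulo~3 in zeros and ones.  Any second tile of these three
types can then be used to exclude the zero solution.  The Sint requires
a separate construction.  Three ingredients have well-known ancestors.
Expressing colorings by signs subject to equations modulo~3 goes back
to Heawood~\cite{Hea}.  Our STEP network is a form of the prism gadget
for 3-colorings, which Barbanchon~\cite{Bar} used for parsimonious
reductions.  Crossing two wires by three parity gates is classical, see
McColl~\cite{McC}.

Section~\ref{sec:prelim} fixes the notation.  Section~\ref{sec:main}
states and proves the classification, and Section~\ref{sec:unique}
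applies it to the unique version of the problem.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notions from Complexity Theory}

Let $\mathbb{N}=\{0,1,2,\ldots\}$, and let $\#\sat(\varphi)$ be the
number of satisfying assignments of a boolean formula~$\varphi$.  This
function is complete for Valiant's class $\#\mathrm{P}$~\cite{Val}.  A
\emph{parsimonious reduction} from a counting function $f$ to a
counting function $g$ is a polynomial-time computable map $\rho$ with
$f=g\circ\rho$.  The class $\DP$ consists of the differences of two
$\np$ sets~\cite{PY}.

Our reductions start from the following standard variant of one-in-three
satisfiability.  An \emph{exact system} is a set of equations in
$0/1$-valued variables.  Each equation says that the sum of one, two,
or three different variables is~1, and every variable occurs in some
equation with exactly two variables.

\begin{lemma}
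\label{lem:exact}
From a formula $\varphi$ one can compute in polynomial time an exact
system with $\#\sat(\varphi)$ solutions.
\end{lemma}

\begin{proof}
Write $\varphi$ as a circuit of AND and NOT gates, and take a variable
for each input and each gate.  Give each of these variables~$x$, and
each auxiliary variable below, a partner $\bar x$ with $x+\bar x=1$.
For a gate $q=\neg x$, add $x+q=1$.  For a gate $q=x\wedge y$, take new
variables $p,p',p''$ and add
\[
\bar x+q+p=1,\qquad \bar y+q+p'=1,\qquad p+p'+p''=1 .
\]
For given $x$ and $y$ these equations have exactly one solution, and it
has $q=xy$.  Finally, set the output variable equal to~1.
\end{proof}

\subsection{Rotation Puzzles over a Tile Set}

We use the hexagonal coordinates of~\cite{HH,BR1}.  The \emph{cells}
are the points of~$\Z^2$.  The neighbors of a cell $v$ are, in
counterclockwise order, $v+d_0,\ldots,v+d_5$, where
\[
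d_0=(1,0),\quad d_1=(1,1),\quad d_2=(0,1),\quad d_{j+3}=-d_j .
\]
The distance from the origin to $(x,y)$ is $\max(|x|,|y|,|x-y|)$.
\emph{Side $j$} of $v$ is the edge that $v$ shares with $v+d_j$, with
$j$ taken modulo~6.  A \emph{triangle} is a set of three pairwise
adjacent cells.

A tile is a cyclic sequence of six colors, which we read
counterclockwise.  For three different colors $a,b,c$ out of the four,
the tiles are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Type & Color sequence & Number of tiles & $G_t$ is generated by\\
\hline
Rond & $aabbcc$ & 8 & $(a\,b\,c)$\\
Brid & $abbacc$ & 12 & $(b\,c)$\\
Chin & $abcacb$ & 12 & $(b\,c)$\\
Sint & $aabcbc$ & 24 & the identity\\
\hline
\end{tabular}
\end{center}
Here $G_t$ is the group of those permutations of the four colors that
map the tile $t$ to itself, up to rotation.  Every tile has six
different orientations, and $G_t$ acts on them as the group of
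rotations of order~$|G_t|$.  In a Brid or a Chin we call $a$ the
\emph{straight color} and $b,c$ the \emph{curved colors}.

\begin{definition}
Let $T$ be a nonempty set of tiles.  A \emph{$T$-puzzle} is a map $\A$
from a finite nonempty set of cells to~$T$.  A \emph{solution} chooses
an orientation for each of its tiles so that the colors agree on every
joint edge.  The number of solutions is denoted by $\#\trp(\A)$.  Given
a $T$-puzzle $\A$, the problem $\#\trp_T$ asks for this number,
$\trp_T$ asks whether it is positive, and Unique-$\trp_T$ asks whether
it is~1.  Strings that encode no $T$-puzzle have value~0.
\end{definition}

A \emph{corner} of a tile is an ordered pair of consecutive colors in
its sequence.  If three matching tiles form a triangle, then the
corners at their common point are $xy$, $yz$, and $zx$, where $x,y,z$
are the colors of the three joint edges.  We call $xyz$ the
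\emph{center} of the triangle.

\subsection{Planar Layouts}

We will join small subpuzzles by long wires in the usual way.  A
\emph{piece} is a finite set of cells together with two or three
\emph{ports}.  The ports are disjoint rays of cells
$v,v+d_j,v+2d_j,\ldots$ that point away from each other, at angles of
$180^\circ$ or $120^\circ$, respectively.  Each of our pieces with three
ports has two ports with interchangeable roles, so the cyclic order of
the ports never matters.

\begin{lemma}
\label{lem:layout}
Fix a finite list of pieces.  Suppose we are given a planar bipartite
multigraph between copies of these pieces and some other nodes, with
one edge for each port and no isolated nodes.  In polynomial time one
can translate the pieces by vectors in $6\Z^2$, and represent each node
by a tree of straight segments of cells, so that the following hold.
\begin{enumerate}
\item The leaves of each tree are the first cells of its ports, and
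the tree leaves the pieces along these ports.  (For a node with one
port, the tree is one cell.)
\item All segments have length at least $33$, and they meet at angles
of~$120^\circ$.
\item Any two pieces or segments are at distance at least~$10$.  The
only exceptions are segments with a common end, and pairs taken from
one piece and the segments along its ports.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a planar embedding, expand the nodes into trees of maximum degree
three, and subdivide multiple edges.  Draw the resulting graph in a
square grid of polynomial size, with internally disjoint grid paths as
edges~\cite{Tam}.  Map this grid onto the lattice spanned by $Kd_0$ and
$Kd_2$, for a constant $K$ divisible by~6.

The box around a lattice point contains at most one piece or branching,
and at most three lines leave it, through the midpoints of its sides.
So there are finitely many kinds of boxes.  Draw each kind once, using
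noncrossing polygonal lines with rational vertices, directions $d_j$,
and angles of~$120^\circ$.  For a suitable large $K$, all vertices are
cells and all lengths and distances are large.  The bounded offset of a
port from the center of its box is absorbed by changing the lengths of
two nonparallel segments.
\end{proof}

\section{Every Tile Set Admits a Reduction That Attains All Its
Solution Counts}
\label{sec:main}

Sections~\ref{sec:states} through~\ref{sec:proof} prove the following
theorem.

\begin{theorem}
\label{thm:main}
Let $T$ be a nonempty subset of the 56 tiles, and let $\alpha(T)$ and
$\gamma(T)$ be as in Table~\ref{tab:main}.
\begin{enumerate}
\item Every $T$-puzzle $\A$ satisfies
$\#\trp(\A)\in\alpha(T)+\gamma(T)\mathbb{N}$.
\item There is a polynomial-time computable map $\rho$ from boolean
formulas to $T$-puzzles such that, for all~$\varphi$,
\[
\#\trp(\rho(\varphi))=\alpha(T)+\gamma(T)\cdot\#\sat(\varphi).
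\]
\end{enumerate}
\end{theorem}

Since $\#\sat$ takes every value in~$\mathbb{N}$, every member of the
progression is the number of solutions of some $T$-puzzle.

\subsection{Cluster Subpuzzles}
\label{sec:states}

In Sections~\ref{sec:states} through~\ref{sec:pins}, $t$ is a Rond, a
Brid, or a Chin.  We first describe six ways to color all edges of the
grid so that every cell shows a copy of~$t$.  We call them the
\emph{states} of~$t$.

For $i\in\F=\{0,1,2\}$, put $u_i=d_{2i}$, and let $[v,i]$ be the edge
between $v$ and $v+u_i$.  Note that $u_0+u_1+u_2=0$.  The sides
$0,\ldots,5$ of $v$ are
\begin{equation}
\label{eq:sides}
[v,0],\quad [v-u_2,2],\quad [v,1],\quad [v-u_0,0],\quad [v,2],\quad
[v-u_1,1].
\end{equation}
Identify the colors $a,b,c$ of $t$ with $0,1,-1\in\F$.

\paragraph{States of a Rond.}
Let $h(x,y)=x+y \bmod 3$, so that $h(u_i)=1$ for all~$i$.  For
$\mu\in\F$ and $s=\pm1$, define
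\begin{equation}
\label{eq:rond}
\sigma_{\mu,s}[v,i]=i+\mu+s\,h(v).
\end{equation}
With $m=\mu+s\,h(v)$, the sides~\eqref{eq:sides} have the colors
\[
\begin{array}{ll}
(m,\ m+1,\ m+1,\ m+2,\ m+2,\ m) & \text{if } s=1,\\
(m,\ m,\ m+1,\ m+1,\ m+2,\ m+2) & \text{if } s=-1.
\end{array}
\]

\paragraph{States of a Brid or a Chin.}
Put $\kappa=-1$ for a Brid and $\kappa=1$ for a Chin.  For $k\in\F$,
let $\chi_k:\Z^2\to\{\pm1\}$ be the homomorphism with $\chi_k(u_k)=1$
and $\chi_k(u_i)=-1$ for $i\neq k$.  For $\varepsilon=\pm1$, define
\begin{equation}
\label{eq:brid}
\tau_{k,\varepsilon}[v,k]=0,\qquad
\tau_{k,\varepsilon}[v,k+1]=\varepsilon\chi_k(v),\qquad
\tau_{k,\varepsilon}[v,k+2]=\kappa\varepsilon\chi_k(v).
\end{equation}
With $m=\varepsilon\chi_k(v)$, the colors around~$v$, starting at side
$2k$, are $(0,-\kappa m,m,0,\kappa m,-m)$.  This is the Brid for
$\kappa=-1$ and the Chin for $\kappa=1$.

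\medskip

In all three cases, the six states give the six orientations of $t$ at
each cell, and each state is invariant under translations
by~$6\Z^2$.

A \emph{cluster} is the union of a family of at least two triangles in
which any two are connected by a chain of members, consecutive ones
sharing two cells.

\begin{lemma}
\label{lem:cluster}
A cluster filled with copies of $t$ has exactly six solutions, namely
the restrictions of the six states.
\end{lemma}

\begin{proof}
Define
\begin{equation}
\label{eq:LN}
L=\{ab,ba,ac,ca,bb,cc\},\qquad N=\{ab,ba,ac,ca,bc,cb\}.
\end{equation}
The corners of a Rond are $aa,bb,cc,ab,bc,ca$.  Those of a Brid
form~$L$, and those of a Chin form~$N$.  In each case the six corners
are different, so the colors of two consecutive sides determine the
orientation.  Hence a solution of a cluster is determined by the center
of one of its triangles.

For a Rond, the possible centers are $aaa$, $bbb$, $ccc$, and the three
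rotations of $abc$.  For a Chin, they are the six permutations of
$abc$.  For a Brid, they are the six rotations of $abb$ and $acc$,
together with $bbb$ and $ccc$.  The last two cannot occur in a cluster,
since a fourth tile adjacent to two tiles of the triangle would need
the corner~$aa$.  So there are at most six solutions, and the states
provide six.
\end{proof}

The proof applies to the whole plane as well.  Therefore the
translations and rotations of the grid permute the states, and so
does~$G_t$.  The next lemma lets us treat the three types alike.

\begin{lemma}
\label{lem:probe}
\begin{enumerate}
\item There are edges $e_0,e_1,e_2$, with $e_0$ of the form $[v,0]$, on
which the six states of $t$ show the six permutations of $abc$.
\item If $t$ is a Brid or a Chin and $v$ is any cell, then on the edges
$[v,0]$ and $[v+u_1,0]$ two states show $aa$, and the other four show
$bb$, $cc$, $bc$, and~$cb$.
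\end{enumerate}
\end{lemma}

\begin{proof}
For a Rond, take $e_i=[iu_0,0]$, where $\sigma_{\mu,s}$ has the color
$\mu+si$.  For a Brid, take $e_i=[0,i]$, and for a Chin, take
$e_i=[u_{i+1},i]$.  On $e_k,e_{k+1},e_{k+2}$, the state
$\tau_{k,\varepsilon}$ then has the colors
$0,\varepsilon,-\varepsilon$ and $0,-\varepsilon,\varepsilon$,
respectively.  The second part follows from~\eqref{eq:brid}, since
$\chi_1(u_1)=1$ and $\chi_2(u_1)=-1$.
\end{proof}

We now let clusters touch each other.  A \emph{network} is a connected
planar multigraph without loops.  Each vertex is labeled by a Rond, a
Brid, or a Chin.  Its edges are called \emph{links}, and each is labeled
by an edge of the grid.  A \emph{solution} of the network gives each
vertex a state of its tile, so that for each link labeled $e$ the states
at its two ends have the same color on~$e$.

\begin{lemma}
\label{lem:network}
From a network with at least one link, one can compute in polynomial
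time a puzzle over the same tiles with the same number of solutions.
\end{lemma}

\begin{proof}
Call a cell together with its six neighbors a \emph{flower}.  For a
link labeled $e=[v,i]$, take the piece formed by the flowers around
$v-u_i$ and $v+2u_i$.  These flowers have $e$ as their only joint edge.
The two ports start at their centers and have the directions $-u_i$
and~$u_i$.  Modulo $6\Z^2$ there are finitely many such pieces.

Apply Lemma~\ref{lem:layout}, with the vertices of the network as
nodes.  For each vertex, fill the flowers around all cells of its tree
with its tile.  This gives one cluster per vertex.  Different clusters
touch only in one edge for each link, and that edge is congruent to the
label of the link modulo~$6\Z^2$.  Now use Lemma~\ref{lem:cluster}.
\end{proof}

\subsection{Linear Equations from a Single Tile}
\label{sec:linear}

In this section all vertices are labeled~$t$.  By
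Lemma~\ref{lem:probe}, we may identify the state of a vertex $x$ with
the permutation of $\F$ that maps $i$ to the color of~$e_i$.  Every
such permutation has the form
\[
x(i)=\mu_x+s_x i\qquad(\mu_x\in\F,\ s_x=\pm1).
\]
We call $s_x$ the \emph{sign} of~$x$.  An \emph{$i$-link} is a link
labeled $e_i$; between $x$ and $y$ it requires $x(i)=y(i)$.  For a
state~$\sigma$, let $\sigma^*$ be the only other state with the same
color on~$e_0$.  It has the opposite sign.

The network $\STEP(x,y)$ has three inner vertices $z_0,z_1,z_2$.  The
vertex $z_i$ has an $i$-link to $x$ and an $(i+1)$-link to~$y$.  The
network $\SIGN(x,y)$ has two further vertices $w$ and $z$ and consists
of
\[
\STEP(x,w),\quad \STEP(w,y),\quad \STEP(y,z),\quad \STEP(z,x),\quad
\STEP(z,w).
\]
The first network is a $K_{2,3}$, and the second is built on a
four-cycle with one chord.  Both can be drawn with $x$ and $y$ on the
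outer face, so either can replace an edge of a planar graph.

\begin{lemma}
\label{lem:sign}
Given states of $x$ and $y$ extend to exactly one solution of
$\SIGN(x,y)$ if $s_x=s_y$, and to none otherwise.
\end{lemma}

\begin{proof}
In $\STEP(x,y)$, the vertex $z_i$ has one admissible state if
$x(i)\neq y(i+1)$, and none otherwise.  The difference
\[
y(i+1)-x(i)=(\mu_y-\mu_x+s_y)+(s_y-s_x)i
\]
is nonzero for all $i$ if and only if $s_x=s_y$ and
$\mu_y-\mu_x\in\{0,s_x\}$.  So $\STEP(x,y)$ says that $y=x$ or
$y=x+s_x$, and its inner vertices are determined.

In $\SIGN(x,y)$, therefore, $x,y,z,w$ have a common sign~$s$.  Write
$y=x+\delta_y s$, and define $\delta_z,\delta_w\in\F$ likewise.  The
three conditions not involving $y$ say that $\delta_w$, $-\delta_z$,
and $\delta_w-\delta_z$ lie in $\{0,1\}$.  This leaves
$(\delta_z,\delta_w)=(0,0)$, $(0,1)$, and $(2,0)$.  The other two say
that
\[
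\delta_y\in\{\delta_w,\delta_w+1\}\cap\{\delta_z,\delta_z-1\}.
\]
In the three cases this set is $\{0\}$, $\{2\}$, and $\{1\}$.  Thus
each value of $\delta_y$ occurs exactly once.
\end{proof}

So $\SIGN$ passes on the sign of a vertex and nothing else.  This
allows a sign and a color to cross at a vertex, which is how the next
construction stays planar.

\begin{lemma}
\label{lem:linear}
From a formula $\varphi$ one can compute in polynomial time a network
$\mathcal{N}_\varphi$ over~$t$, containing two vertices $r$ and $r'$
joined by a $0$-link, with the following property.  For every
state~$\sigma$, there is exactly one solution with $r=r'=\sigma$, and
there are exactly $\#\sat(\varphi)$ solutions with $r=\sigma$ and
$r'=\sigma^*$.
\end{lemma}

\begin{proof}
Take the exact system of Lemma~\ref{lem:exact}, with variables
$\xi_2,\ldots,\xi_n$.  Replace each right-hand side by a new
variable~$\xi_1$, and read the equations modulo~3.  This gives a system
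\begin{equation}
\label{eq:system}
\sum_{k=1}^n A_{jk}\xi_k=0\ \text{ in }\F\qquad(1\le j\le m),
\qquad \xi\in\{0,1\}^n .
\end{equation}
A sum of at most three bits is congruent to 1 only if it equals~1.  So
\eqref{eq:system} has $\#\sat(\varphi)$ solutions with $\xi_1=1$.  If
$\xi_1=0$, the equations that had two variables force $\xi=0$, and this
is a solution.

Put $p_{jk}=A_{j1}+\cdots+A_{jk}$ and $p_{j0}=0$.  Take a vertex $r$
and vertices $x_{jk}$ for $1\le j\le m$ and $1\le k\le n$, and write
$x_{j0}=x_{j,n+1}=r$.  Connect them as follows.
\begin{itemize}
\item For all $j$ and $0\le k\le n$, join $x_{jk}$ and $x_{j,k+1}$ by a
$p_{jk}$-link.
\item For all $j<m$ and $1\le k\le n$, insert $\SIGN(x_{jk},x_{j+1,k})$.
\end{itemize}
The $x_{jk}$ with $1\le k\le n$ form a rectangular grid, and $r$ is
joined only to vertices on its outer face.  So the result is planar.
Let $r'=x_{11}$.

Fix the state of~$r$, and let $s$ be its sign.  By
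Lemma~\ref{lem:sign}, the $\SIGN$ networks say exactly that the sign
$s_k$ of $x_{jk}$ does not depend on~$j$, and their inner vertices are
determined.  Encode $s_k$ by $\xi_k=0$ if $s_k=s$ and by $\xi_k=1$
otherwise.  Then $s_k-s=s\xi_k$ in~$\F$.

A state is determined by its sign and one of its values.  So for
each~$j$, the links with $k<n$ determine $x_{j1},\ldots,x_{jn}$ in
turn, and by induction
\[
x_{jk}(p_{jk})=r(0)+A_{j1}s_1+\cdots+A_{jk}s_k .
\]
The last link requires $x_{jn}(p_{jn})=r(p_{jn})=r(0)+s\,p_{jn}$.  This
means $\sum_k A_{jk}(s_k-s)=0$, which is the $j$th equation
of~\eqref{eq:system}.  Hence the solutions with the given state of $r$
correspond bijectively to the solutions of~\eqref{eq:system}.  Finally,
$r'=r$ if $\xi_1=0$, and $r'=r^*$ if $\xi_1=1$.
\end{proof}

\subsection{Pinning a State with a Second Tile}
\label{sec:pins}

Let $t'\neq t$ be another Rond, Brid, or Chin.  A \emph{pin} for a set
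$S$ of states of $t$ is a network over $\{t,t'\}$ with a distinguished
vertex $x$ labeled~$t$, which has exactly one solution with $x=\sigma$
for each $\sigma\in S$, and no other solutions.  We call $S$
\emph{pinnable} if it has a pin.

A single vertex pins the set of all states.  Pinnable sets are closed
under intersection, since we may glue two pins at their distinguished
vertices.  They are also closed under translations and rotations of the
grid, since we may apply such a motion to all labels of links.  These
closure properties leave few possibilities.

\begin{lemma}
\label{lem:blocks}
Suppose that some nonempty proper subset of the states is pinnable.
Then the minimal nonempty pinnable sets are either the six singletons or
the orbits of~$G_t$.  Every pinnable set is a union of minimal ones.
\end{lemma}

\begin{proof}
Call the minimal nonempty pinnable sets \emph{blocks}.  They are
pairwise disjoint, and the motions permute them.  The rotation by
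$60^\circ$ about any cell permutes the six states cyclically.  So the
blocks partition the states and have a common size
$\beta\in\{1,2,3\}$, and they are the orbits of the rotation of order
$\beta$ about any cell.  By minimality, a pinnable set contains each
block that it meets.  If $\beta=|G_t|$, the blocks are the orbits
of~$G_t$.  Two cases remain to be excluded.

Suppose that $t$ is a Rond and $\beta=2$.  The half-turns about the
cells $0$ and $u_0$ then act alike on the states.  So their product, a
translation by $2u_0$, fixes every state.  This
contradicts~\eqref{eq:rond}.

Suppose that $t$ is a Brid or a Chin and $\beta=3$.  A half-turn
exchanges the two blocks and maps $\tau_{k,\varepsilon}$ to
$\tau_{k,-\varepsilon}$.  So $\tau_{1,1}$ and $\tau_{1,-1}$ lie in
different blocks.  The translation by $u_0$ fixes $\tau_{0,1}$, and
hence each of the two blocks.  But it exchanges $\tau_{1,1}$ and
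$\tau_{1,-1}$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:pins}
If $G_t=G_{t'}$, then every orbit of $G_t$ is pinnable.  If
$G_t\neq G_{t'}$, then, possibly after exchanging the roles of $t$
and~$t'$, every single state is pinnable.
\end{lemma}

\begin{proof}
We join $x$ to one vertex labeled $t'$ by two links.  Suppose that each
color pair shown by both $t$ and $t'$ on the two labels is shown by only
one state of~$t'$.  Then this network pins the set of those states of
$t$ whose pair is also shown by~$t'$.  We mostly use sides $0,1$ or
sides $0,2$ of one cell as labels.  With $L$ and $N$ as
in~\eqref{eq:LN}, each tile in its own colors, the pairs shown are these:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Sides & Rond & Brid & Chin\\
\hline
$0,1$ & $aa,bb,cc,ab,bc,ca$ & $L$ & $N$\\
$0,2$ & $ab,bc,ca$, twice each & $N$ & $L$\\
\hline
\end{tabular}
\end{center}
Only one entry has repetitions, and we never use that entry for~$t'$.

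\emph{Case 1: $G_t=G_{t'}$.}
This group acts on the solutions of every pin, so all pinnable sets are
$G_t$-invariant.  By Lemma~\ref{lem:blocks}, it suffices to pin one
nonempty proper subset.

If $t$ and $t'$ are the two Ronds on $a,b,c$, then sides $0,1$ pin the
three states that show $aa$, $bb$, or~$cc$.  Otherwise, both tiles are
Brids or Chins with curved colors $b,c$.  If their straight colors
differ, the edges of Lemma~\ref{lem:probe}(2) pin the four states that
show $bb$, $cc$, $bc$, or~$cb$.  If their straight colors agree, then
one is a Brid and the other a Chin, and sides $0,1$ pin the four states
with a pair in $L\cap N$.

\smallskip
In the remaining cases $G_t\neq G_{t'}$.  By Lemma~\ref{lem:blocks}, it
suffices to pin a set that is not $G_t$-invariant.

\emph{Case 2: One of the tiles, say~$t$, is a Rond $aabbcc$.}
The group $G_t$ permutes $aa,bb,cc$ cyclically, and likewise
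$ab,bc,ca$.  If $t'$ is a Rond, it has a different set of colors.  So
if $t'$ is a Rond or a Brid, it shows one or two of $aa,bb,cc$ on sides
$0,1$.  If $t'$ is a Chin with a different set of colors, it shows
exactly one of $ab,bc,ca$ on sides $0,1$.  If $t'$ is a Chin on
$a,b,c$, it shows exactly two of $ab,bc,ca$ on sides $0,2$, namely
those containing its straight color.  None of the resulting sets is
invariant.

\emph{Case 3: Both tiles are Brids or Chins, with different pairs of
curved colors.}
Let $t$ have straight color $a$ and curved colors $b,c$.  For either
choice of sides, $t$ shows both $ab$ and~$ac$, and $G_t$ exchanges these
two states.  So it suffices that $t'$ shows exactly one of $ab$
and~$ac$.

If $t'$ lacks one of $b,c$, then it has the other one and~$a$, and we
use the sides on which $t'$ shows its set~$N$.  If $t$ lacks a curved
color of~$t'$, we exchange the roles of the tiles.  Otherwise, both
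tiles have the colors $a,b,c$, and the straight color of $t'$ is, say,
$b$.  Its set $L$ then contains $ab$ but not~$ac$.
\end{proof}

\subsection{Wire and Gate Subpuzzles from a Single Sint}
\label{sec:sint}

In this section every tile is the Sint $aabcbc$.  We list its corners
in cyclic order.  If a corner occupies sides $k$ and $k+1$, the second
row gives the color of side $k+3$.
\begin{equation}
\label{eq:sint}
\begin{array}{c|cccccc}
\text{sides } k,\,k+1 & aa & ab & bc & cb & bc & ca\\
\hline
\text{side } k+3      & c  & b  & c  & a  & a  & b
\end{array}
\end{equation}
It follows that the center of a triangle is either $aaa$ or a rotation
of $abc$.  In the first case we speak of an \emph{$a$-triangle}.  The
corner $cb$ never lies at the center of a triangle, and $aa$ is the
corner opposite to it.  This gives the following rule:
\begin{quote}
($*$) If a tile belongs to three consecutive triangles around it, then
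one of these is an $a$-triangle.
\end{quote}

\paragraph{The RING subpuzzles.}
A \emph{short ring} consists of the 18 cells at distance 1 or 2 from
one empty cell.  A \emph{long ring} consists of the 30 cells at distance
1 or 2 from a straight row of four empty cells.  The cells of a ring lie
along an inner and an outer hexagon.  We call the six vertices of the
outer hexagon \emph{tips}.  Each tip is adjacent to one vertex of the
inner hexagon, and the side opposite to that neighbor is its
\emph{outward side}.

\begin{figure}[ht]
\centering
\begin{minipage}{6.2cm}
\begin{verbatim}
  C B B            C C B
 C C B A          D C B B
D D . A A        D D . A A
 D E F F          E E F A
  E E F            E F F
\end{verbatim}
\end{minipage}
\caption{The two solutions of the short ring, with values $b$ (left)
and $c$ (right).  Cells with the same letter form an $a$-triangle.}
\label{fig:ring}
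\end{figure}

\begin{lemma}
\label{lem:ring}
Each ring has exactly two solutions.  In one of them all six outward
sides have color~$b$, and in the other they all have color~$c$.
\end{lemma}

\begin{proof}
A ring with $M$ cells has $M$ triangles.  They form a cycle
$\Delta_0,\ldots,\Delta_{M-1}$, which we number counterclockwise.  The
six segments from the tips to their inner neighbors cut this cycle into
runs of three or nine triangles.  So we can choose the numbering such
that the two triangles of each tip have the form
$\Delta_{3l},\Delta_{3l+1}$.  The inner neighbor of this tip belongs to
$\Delta_{3l-1},\ldots,\Delta_{3l+2}$.  Every other cell belongs to three
consecutive triangles.

Consider a solution.  A tile has only one corner $aa$, so it lies in at
most one $a$-triangle.  Applying ($*$) twice to the inner neighbor of a
tip shows that $\Delta_{3l}$ or $\Delta_{3l+1}$ is an $a$-triangle.
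Applying ($*$) to the other cells, we see that the $a$-triangles
partition the ring, so there are $M/3$ of them.  Triangles whose indices
differ by one or two share a cell.  Hence the indices of the
$a$-triangles form a residue class modulo~3.  Since the tips are
covered, this class is 0 or~1.

Conversely, either class covers each cell once, and so determines all
orientations (see Figure~\ref{fig:ring}).  If a tile has $aa$ on sides
$k,k+1$, then any other side $j$ has color $b$ for $j\equiv k\pmod 2$,
and color $c$ otherwise.  The parity of $k$ is the same for the three
tiles of a triangle, and it alternates along the cycle of triangles.
Consider two adjacent cells in different $a$-triangles.  They lie in a
common~$\Delta_i$, and the indices of their $a$-triangles are within two
of~$i$.  So these indices differ by exactly three, and the two parities
are opposite.  The joint edge is side $j$ of one cell and side $j+3$ of
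the other, so the colors agree.

Finally, a tip with outward side $j$ has $k=j+3$ if $\Delta_{3l}$ is its
$a$-triangle, and $k=j+2$ if $\Delta_{3l+1}$ is.  So class~0 gives color
$c$ on all outward sides, and class~1 gives color~$b$.
\end{proof}

We call the color of the outward sides the \emph{value} of the ring,
and from now on we read $b$ as the bit 0 and $c$ as the bit~1.

\paragraph{The WIRE subpuzzle.}
Consider a tree from Lemma~\ref{lem:layout}.  Put a short ring around
each leaf, bend, and branching.  Along a segment, a short ring takes up
five cells and a long ring, laid lengthwise, takes up eight.  A segment
of length $\ell\ge33$ leaves a gap of $\ell-5\ge28$ cells between its end
rings.  Every such number is a sum of fives and eights, so we can fill
the gap with rings.

The empty interiors of consecutive rings are at distance five, along a
unique shortest path.  So these rings touch only in the outward sides of
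two tips.  No other rings of the tree touch, because cells at distances
$p$ and $q$ from the apex on the two legs of a $120^\circ$ angle are
$p+q$ apart.  By Lemma~\ref{lem:ring}, the tree has exactly two
solutions, and in each all its rings have the same value.

\paragraph{The ODD subpuzzle.}
Place tiles at $(0,0)$, $(1,0)$, and $(1,1)$, and short rings around
$(-3,0)$, $(1,-3)$, and $(4,4)$.  The ports start at the centers of the
rings and have the directions $d_3$, $d_5$, and~$d_1$.  The rings do not
touch each other.  Each touches the triangle in one outward side, namely
in side 3 of $(0,0)$, side 5 of $(1,0)$, and side 1 of $(1,1)$,
respectively.  Wires attached along the ports create no further
contacts.

For a tile of the triangle with inner sides $k,k+1$, the contact is its
side $k+3$.  By~\eqref{eq:sint}, the center $aaa$ gives the contact
colors $ccc$.  Each rotation of the center $abc$ gives two solutions of
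the triangle.  In both, the tiles with the corners $ab$ and $ca$ show
$b$, while the third tile shows $c$ in one solution and $a$ in the other.
No ring has value~$a$.  So for ring values $x,y,z$, the subpuzzle
$\ODD(x,y,z)$ has one solution if $x+y+z$ is odd, and none otherwise.

\paragraph{The NAND subpuzzle.}
In the ODD subpuzzle, move the first ring and its port to $(-4,0)$, and
insert a tile at $(-1,0)$.  This tile touches only $(0,0)$ and the tip
$(-2,0)$, on opposite sides.  We will always force the moved ring to
have value~1, that is, color~$c$.

On two opposite sides, the six orientations of a Sint show each ordered
pair of different colors once.  So the inserted tile has one orientation
if side 3 of $(0,0)$ has color $a$ or~$b$, and none if it has color~$c$.
The solutions of the triangle that remain have the contact colors $abb$,
$bbc$, and $bcb$.  Hence, if the other two rings have values $x$
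and~$y$, the subpuzzle $\NAND(x,y)$ has no solution for $x=y=1$ and
exactly one otherwise.

\begin{lemma}
\label{lem:sint}
If $t$ is a Sint, then $\#\sat$ parsimoniously reduces to
$\#\trp_{\{t\}}$.
\end{lemma}

\begin{proof}
Start from the exact system of Lemma~\ref{lem:exact}.  Add a variable
$w_1$ with the constraint $\ODD(w_1,w_1,w_1)$, which forces $w_1=1$.  We
attach the moved ring of every NAND subpuzzle to~$w_1$.  Add a variable
$w_0$ with $\NAND(w_1,w_0)$, which forces $w_0=0$.  Pad each equation
with $w_0$ to the form $x+y+z=1$, and replace it by $\ODD(x,y,z)$ and
$\NAND(x,y)$.  The number of solutions is unchanged.

Draw the incidence graph of variables and constraints with polynomially
many simple crossings.  Where edges carrying $x$ and $y$ cross, introduce
new variables $q,x',y'$ and the constraints
\[
\ODD(y',x,q),\qquad \ODD(x,y,q),\qquad \ODD(y,x',q).
\]
They determine $q$ and force $x'=x$ and $y'=y$.  They can be drawn as a
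fan around~$q$, with $x,y,x',y'$ in this cyclic order on the outside.
Continuing the two edges from $x'$ and $y'$ thus removes the crossing.

Now apply Lemma~\ref{lem:layout}, with the ODD and NAND subpuzzles as
pieces and a WIRE for each variable.  The values of the wires determine
all tiles of the rings.  They extend to the remaining tiles in exactly
one way if they satisfy the constraints, and in no way otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Let $G_T=\bigcap_{t\in T}G_t$.  Each $G_t$ is trivial or has prime
order.  So $G_T$ is nontrivial if and only if $T$ contains no Sint and
all its tiles have the same group.  Each of the four groups of order
three belongs to two Ronds.  Each of the six transpositions belongs to
two Brids and two Chins.  The sets with nontrivial $G_T$ are therefore
the $4\cdot3+6\cdot15=102$ sets in the first four rows of
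Table~\ref{tab:main}.  Moreover, $\gamma(T)=|G_T|$ unless $T$ consists
of one Rond.

\paragraph{Part 1.}
The group $G_T$ acts on the solutions of a $T$-puzzle by recoloring.  A
nontrivial element changes the orientation of every tile, so the action
is free, and $|G_T|$ divides the number of solutions.  If $T$ consists
of one Rond, Brid, or Chin, then the states give six different
solutions.

It remains to show divisibility by six for one Rond.  Let a permutation
$\pi$ of $\F$ act on edge colorings by replacing the color $z$ of each
edge $[v,i]$ by
\[
i+\pi(z-i).
\]
All permutations of $\F$ are affine.  So by~\eqref{eq:rond}, this action
permutes the six states freely.  Each tile of a solution shows the
restriction of exactly one state.  Hence the action maps solutions to
solutions and is free on them.

\paragraph{Part 2.}
If $T$ contains a Sint, use Lemma~\ref{lem:sint}.  Otherwise, by
Lemma~\ref{lem:network}, it suffices to construct a network with the
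required number of solutions.  We start from the network
$\mathcal{N}_\varphi$ of Lemma~\ref{lem:linear}.  It has
$6+6\cdot\#\sat(\varphi)$ solutions, which settles the case of one Rond.

Suppose that $T$ consists of one Brid or one Chin, and let $e_0=[v,0]$.
Add a second link between $r$ and~$r'$, labeled $[v+u_1,0]$.  The six
solutions with $r=r'$ survive.  By Lemma~\ref{lem:probe}(2), there are
exactly two states $\sigma$ that agree with $\sigma^*$ on the new label.
This leaves $6+2\cdot\#\sat(\varphi)$ solutions.

Finally, let $T$ contain at least two tiles and no Sint.  Choose
different tiles $t,t'\in T$, with $G_t\neq G_{t'}$ if possible.  By
Lemma~\ref{lem:pins}, we can name them so that every $G_T$-orbit of
states of $t$ is pinnable.  The map $\sigma\mapsto\sigma^*$ commutes
with~$G_T$, so it maps each orbit $B$ to an orbit~$B^*$.  We can choose
$B$ with $B\cap B^*=\emptyset$:
\begin{itemize}
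\item If $|G_T|=1$, take any singleton.
\item If $|G_T|=3$, take the three states of sign~$1$.
\item If $|G_T|=2$, take $\{\tau_{1,1},\tau_{1,-1}\}$, whose members
differ on~$e_0$.
\end{itemize}
In $\mathcal{N}_\varphi$, glue a pin for $B$ to $r$ and a pin for $B^*$
to~$r'$.  These pins do not depend on~$\varphi$, and gluing at a single
vertex preserves planarity.  All solutions with $r=r'$ disappear.  For
each $\sigma\in B$, the $\#\sat(\varphi)$ solutions with $r=\sigma$ and
$r'=\sigma^*$ extend uniquely, and there are no others.  The total is
$|G_T|\cdot\#\sat(\varphi)$.  This proves Theorem~\ref{thm:main}.
\hfill$\square$

\begin{corollary}
\label{cor:main}
Let $T$ be a nonempty subset of the 56 tiles.
\begin{enumerate}
\item $\#\sat$ parsimoniously reduces to $\#\trp_T$ if and only if no
nontrivial permutation of the colors fixes every tile of~$T$.
\item $\#\trp_T$ is $\#\mathrm{P}$-complete under polynomial-time Turing
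reductions with one query.
\item If $T$ consists of one Rond, one Brid, or one Chin, then every
$T$-puzzle has at least six solutions, and it is $\np$-complete to
decide whether it has a seventh.  For every other~$T$, the problem
$\trp_T$ is $\np$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
If $G_T$ is nontrivial, then $\#\trp_T$ never takes the value~1, so no
parsimonious reduction exists.  Membership in $\np$ and $\#\mathrm{P}$
is clear.  All other claims can be read off from Theorem~\ref{thm:main}
and Table~\ref{tab:main}.
\end{proof}

\section{The Unique Problem Is Either Empty or DP-Complete under
Randomized Reductions}
\label{sec:unique}

Unique-SAT is the set of formulas with exactly one satisfying
assignment.  Valiant and Vazirani~\cite{VV} proved it $\DP$-complete
under polynomial-time randomized reductions.  Such a reduction never
maps a no-instance to a yes-instance, and it maps a yes-instance to a
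yes-instance with at least inverse polynomial probability.  Baumeister
and Rothe~\cite{BR1,BR2} transferred this result to the full tile set
and to the three-color tile set.  With Theorem~\ref{thm:main}, their
argument applies to every tile set that has a uniquely solvable puzzle
at all.

\begin{theorem}
Let $T$ be a nonempty subset of the 56 tiles.
\begin{enumerate}
\item Deciding whether a $T$-puzzle has exactly $\alpha(T)+\gamma(T)$
solutions is $\DP$-complete under randomized reductions.
\item Unique-$\trp_T$ is empty for the 102 sets in the first four rows
of Table~\ref{tab:main}.  For all other sets it is $\DP$-complete under
randomized reductions.
\end{enumerate}
\end{theorem}

\begin{proof}
For each constant~$k$, the $T$-puzzles with at least $k$ solutions form
an $\np$ set.  So the problem in the first part is in~$\DP$.  The map
$\rho$ of Theorem~\ref{thm:main} is a many-one reduction from Unique-SAT
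to it, and we compose $\rho$ with the reductions of Valiant and
Vazirani.  For the second part, note that
$1\notin\alpha(T)+\gamma(T)\mathbb{N}$ in the first four rows of the
table, while $\alpha(T)+\gamma(T)=1$ in the last row.
\end{proof}

\end{document}
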